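\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\he}{\widehat{\varepsilon}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sample-Size Bounds for Stein-type Tests of the Discrete Pareto Distribution against Wide Uniform Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhati, Ebner and Khandelwal proposed a Stein-type test for the discrete Pareto distribution and found it powerful against uniform noise on $\{0,\dots,k\}$ for $k\le5$. We show that this reverses as $k\to\infty$. With the maximum likelihood estimator, exact bootstrap quantiles and a level $\alpha\le1/2$, the power tends to zero below an explicit threshold $w_\alpha k^2/\log^3k$ on the sample size, and to one above it. A different test needs only two observations. We then bound what other test functions can achieve, at level at most $5\%$ and power $95\%$. For functions with bounded increments and growth $O(x^\theta)$, the best order of the sample size is $k^2/\log^3k$ if $\theta=0$ and $k^{2-2\theta}/\log k$ if $0<\theta<1$. For U-statistics the lower bound holds for all large $k$. For V-statistics it holds for infinitely many $k$, provided the increments vanish in mean square. Two constructions show that neither this proviso nor the restriction $\theta<1$ can be dropped. One of them is a bounded class whose V-statistic needs $O(1)$ observations, while its U-statistic needs at least order $k^2/\log^3k$.
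\end{abstract}

\section{Introduction}

Counts with a power-law tail are common in linguistics, biology and the study of networks \citep{CSN}. Their basic model is the discrete Pareto (DPareto, or Zeta) distribution $P_\nu$, with probability mass function (pmf)
\[
p_\nu(x)=\frac{x^{-\nu}}{\zeta(\nu)},\qquad x\in\N=\{1,2,\dots\},\quad \nu>1 .
\]
Given independent and identically distributed (iid) observations $X_1,\dots,X_n$, the goodness-of-fit problem is to test
\[
H_0:\ \PP^{X_1}\in\{P_\nu:\nu>1\}.
\]

\citet{M09} based a test on the Mellin transform, and \citet{EH} used the generator of a birth--death process. \citet{BEK}, hereafter BEK, applied a Stein operator to the functions $1-s^{x-1}$, $0<s<1$, and obtained an $L^2$-statistic $\K$. They proved consistency against fixed alternatives. Their simulations use the laws of
\begin{equation}\label{eq:alt}
Y+D_k\qquad\text{and}\qquad\max(Y,D_k),
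\end{equation}
where $Y\sim P_{\nu_0}$ and $D_k$ is independent of $Y$ and uniform on $\{0,\dots,k\}$. For $k\in\{2,4,5\}$ the test does well, especially against the sums, and its power tends to grow with $k$. Poisson alternatives were left out of the tables as too easy. In their conclusion, BEK ask whether other classes of test functions would give more power.

Some limits of Stein discrepancies are known for a fixed target on $\mathbb{R}^d$. \citet{GM} showed that they can miss mass that escapes to infinity. \citet{BSGM} showed that standard kernels fail in this way for heavy-tailed targets, and recommended kernels whose growth offsets the decay of the score; see also \citet{HM}. These are statements about the discrepancy. The closest result on power that we know is due to \citet{LDG}, who give sample sizes at which the power against one component of a well-separated Gaussian mixture tends to the level. \citet{HSB} study separation rates for a simple hypothesis. Composite Stein tests have been developed as V-statistics \citep{KGBF} and as U-statistics \citep{BRB}. To our knowledge, none of these works gives a sharp sample-size threshold for a composite test, or sample-size bounds in terms of the growth of the test functions.

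In this paper we obtain both for the alternatives \eqref{eq:alt}, as $k\to\infty$. We use the maximum likelihood estimator (MLE) and exact bootstrap quantiles throughout. The fitted exponent then tends to the boundary value $1$, so the critical value degenerates together with the statistic. Comparing the two shows that the power of $\K$ jumps from zero to one at a multiple of $k^2/\log^3k$. At level at most $5\%$ and power $95\%$, no bounded class improves this order if the U-statistic is used. For the V-statistic the same holds along a subsequence of $k$ if the increments of the class vanish in mean square, and it can fail otherwise. The diagonal terms, which are harmless in the usual asymptotics, can thus decide whether the sample size is bounded or almost quadratic in $k$.

Section \ref{sec:classes} defines the tests. Section \ref{sec:power} gives the threshold for $\K$, Section \ref{sec:lower} the bounds for general classes, and Section \ref{sec:constr} the two constructions. Section \ref{sec:concl} lists open problems. The proofs of the theorems are in Appendix \ref{app}.

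\section{Stein classes and test statistics}\label{sec:classes}

Let $H$ be a separable real Hilbert space. By a \emph{Stein class} we mean a map $f:\N\to H$ with $f(1)=0$ and $f\not\equiv0$ whose increments $\Delta f(x)=f(x+1)-f(x)$ are bounded. A family of scalar test functions with a weight measure is the case in which $H$ is an $L^2$-space. For $\nu\ge1$ put
\[
r_\nu(x)=\Big(\frac{x}{x+1}\Big)^{\nu},\qquad g_\nu(x)=r_\nu(x)f(x+1)-f(x).
\]
Since $\|f(x)\|=O(x)$, the function $g_\nu$ is bounded, uniformly in $\nu\in[1,2]$. Also
\begin{equation}\label{eq:lip}
\|g_\nu(x)-g_{\nu'}(x)\|\le|\nu-\nu'|\,\frac{\|f(x+1)\|}{x},\qquad \nu,\nu'\ge1 .
\end{equation}
For any pmf $q$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{x\le J}q(x)g_\nu(x)=\sum_{x\le J}\big(r_\nu(x)q(x)-q(x+1)\big)f(x+1)+q(J+1)f(J+1).
\end{equation}
Taking $q=p_\nu$ and $J\to\infty$ yields the Stein identity $\E_\nu g_\nu(X)=0$.

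Write $m(\nu)=\E_\nu\log X=-\zeta'(\nu)/\zeta(\nu)$. The MLE $\hn$ solves $m(\hn)=n^{-1}\sum_j\log X_j$. The V-statistic and the U-statistic of the class are
\[
\K_f=\Big\|\frac1{\sqrt n}\sum_{j=1}^ng_{\hn}(X_j)\Big\|^2,\qquad
\K_f^\circ=\K_f-\D_f,\qquad\text{where}\quad\D_f=\frac1n\sum_{j=1}^n\|g_{\hn}(X_j)\|^2 .
\]
Let $c_n(\nu)$ be the $(1-\alpha)$-quantile of $\K_f$ under $P_\nu$. The test rejects when $\K_f>c_n(\hn)$. This is the parametric bootstrap with infinitely many resamples. The test based on $\K_f^\circ$ and its quantile $c_n^\circ(\nu)$ is defined in the same way. If all observations equal $1$, we set the statistics to zero and accept.

The statistic of BEK is $\K=\K_{f_0}$, where
\[
f_0(x)=\big(s\mapsto1-s^{x-1}\big)\in L^2(0,1).
\]
For this class
\begin{equation}\label{eq:g1}
g_1(x,s)=s^{x-1}(1-s)-\frac{1-s^x}{x+1}.
\end{equation}
The first term has norm $O(x^{-3/2})$, so $xg_1(x)\to-1$ in $L^2(0,1)$.

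From now on $\nu_0>1$ is fixed, and $Q_k$ denotes either of the two laws in \eqref{eq:alt}. Let $N_f(k)$ be the least $N$ such that the test based on $\K_f$ has power at least $0.95$ against $Q_k$ for every $n\ge N$. It is infinite if there is no such $N$. Define $N_f^\circ(k)$ likewise for $\K_f^\circ$.

\section{Limiting power of the test statistic $\K$}\label{sec:power}

Let $Z_1,Z_2,\dots$ be iid $N(0,1)$. With $g_1$ as in \eqref{eq:g1}, let $w_\alpha$ be the $(1-\alpha)$-quantile of
\begin{equation}\label{eq:W}
W=\Big\|\sum_{x\ge1}x^{-1/2}Z_x\,g_1(x)\Big\|^2 .
\end{equation}
The first theorem covers a general sequence of alternatives that moves off to infinity. Its threshold depends only on their geometric and harmonic means.

\begin{thm}\label{thm:threshold}
Let $0<\alpha\le1/2$. For $k\in\N$ let $q_k$ be a pmf on $\N$ under which $L_k=\E\log X$ is finite, and put $h_k=\E(1/X)$. Suppose that
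\[
L_k\to\infty,\qquad \log h_k\sim-L_k,\qquad q_k(x)=o(h_k)\ \text{ for each fixed }x .
\]
Let $\beta_n(k)$ be the power of the test $\K$ against $q_k$, and put $n_k^*=w_\alpha/(L_kh_k^2)$. Then for every $\delta\in(0,1)$, as $k\to\infty$,
\[
\sup_{n\le(1-\delta)n_k^*}\beta_n(k)\to0
\qquad\text{and}\qquad
\inf_{n\ge(1+\delta)n_k^*}\beta_n(k)\to1 .
\]
\end{thm}

\begin{cor}\label{cor:bench}
Let $0<\alpha\le1/2$. Theorem \ref{thm:threshold} applies to both laws in \eqref{eq:alt}, and
\[
N_{f_0}(k)\sim n_k^*\sim w_\alpha\frac{k^2}{\log^3k}.
\]
It also applies to $1+\mathrm{Poisson}(k)$, with $n_k^*\sim w_\alpha k^2/\log k$.
\end{cor}

Indeed, for \eqref{eq:alt} Lemma \ref{lem:bench} gives $L_k\sim\log k$, $h_k\sim k^{-1}\log k$ and $q_k(x)=O(1/k)$. In the Poisson case $h_k=(1-e^{-k})/k$, the first atoms are exponentially small, and $-\log h_k\le L_k\le\log(k+1)$ by Jensen's inequality.

Below the threshold the power tends to zero, not to $\alpha$. The data then look more like a DPareto sample to the test than its own bootstrap samples do. Since $\|g_1(1)\|^2=1/12$, projecting the sum in \eqref{eq:W} on $g_1(1)$ gives $w_{0.05}\ge3.84/12=0.32$. At $k=10^4$ the expression $w_{0.05}k^2/\log^3k$ therefore exceeds $40\,000$.

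\begin{rmk}\label{rmk:two}
The testing problem itself is easy. Put $\eps=\nu-1$. From $1/\zeta(\nu)\le\eps$ and $\eps x^{-\eps}\le1/(e\log x)$ we get, for all $\nu>1$ and $x\ge2$,
\[
P_\nu\big(\big[x,\,xe^{\sqrt{\log x}}\,\big]\big)\le\frac{1+\sqrt{\log x}}{e\log x}.
\]
Reject $H_0$ when $x=\min(X_1,X_2)\ge J$ and $\max(X_1,X_2)\le xe^{\sqrt{\log x}}$. The size of this test is at most $2(1+\sqrt{\log J})/(e\log J)$ for every $\nu$, which is below $\alpha$ for a large fixed $J$. Under $Q_k$ we have $\log X_j=\log k+\OP(1)$. So this test, which uses two observations, has power tending to one.
\end{rmk}

\section{Lower bounds for other Stein classes}\label{sec:lower}

Define
\[
R_0(k)=\frac{k^2}{\log^3k},\qquad R_\theta(k)=\frac{k^{2-2\theta}}{\log k}\quad(0<\theta<1).
\]
For $0<\theta<1$, let $f_\theta(x)=(f_0(x),\,x^\theta-1)\in L^2(0,1)\oplus\mathbb{R}$. This is the class of BEK with one test function added.

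\begin{thm}\label{thm:lower}
Let $0<\alpha\le0.05$ and $0\le\theta<1$. Let $f$ be any Stein class with $\|f(x)\|=O(x^\theta)$.
\begin{enumerate}
\item[(a)] We have $\liminf_{k\to\infty}N_f^\circ(k)/R_\theta(k)>0$.
\item[(b)] We have $\limsup_{k\to\infty}N_f(k)/R_\theta(k)>0$, provided that
\begin{equation}\label{eq:vanish}
\liminf_{k\to\infty}\frac1k\sum_{x\le k}\|\Delta f(x)\|^2=0 .
\end{equation}
\item[(c)] Both bounds are attained. The class $f_\theta$ has growth $O(x^\theta)$ and satisfies \eqref{eq:vanish}, and $N_{f_\theta}(k)$ and $N^\circ_{f_\theta}(k)$ are $O(R_\theta(k))$.
\end{enumerate}
\end{thm}

With $\theta=0$, part (a) covers every bounded class, including those of characteristic-function type. Part (b) covers the functions $1-s^{x-1}$ with any finite weight measure on $(0,1)$. It also covers bounded step-function classes whose jump points have density zero. Among the bounded classes that satisfy \eqref{eq:vanish}, the class of BEK thus already has the best order.

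The difficulty in (b) is that the diagonal $\D_f$ is a test statistic in its own right, and it can be much larger than the critical value's distance from the null mean. We control it by a minimum principle. Every $P_\nu$ is a mixture of uniform laws, and the MLE preserves the mean of $\log X$. Under \eqref{eq:vanish}, these two facts prevent the mean diagonal of a uniform law from exceeding that of its fitted DPareto law for all large $k$.

\section{Two Stein classes with bounded sample size}\label{sec:constr}

Put $\psi(x)=(1+\log x)^{-1/4}$. Identify $\mathbb{C}$ with $\mathbb{R}^2$, let $(e_x)$ be the standard basis of $\ell^2$, and define
\[
f_A(x)=\big(f_0(x),\ x^{1+\mathrm{i}}\psi(x)-1\big)\in L^2(0,1)\oplus\mathbb{C},
\qquad
f_B(x)=\sqrt{1-\psi(x)}\;e_x\in\ell^2 .
\]
Both classes characterize $P_\nu$. The first contains $f_0$. For the second, \eqref{eq:parts} shows that $\E g_\nu(X)=0$ forces $q(x+1)=r_\nu(x)q(x)$ for all $x$. If $M_x$ is the number of observations equal to $x$, then
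\[
\K_{f_B}=\frac1n\sum_{x\ge1}\big(1-\psi(x+1)\big)\big(r_{\hn}(x)M_x-M_{x+1}\big)^2 .
\]

\begin{thm}\label{thm:constr}
Let $0<\alpha\le0.05$.
\begin{enumerate}
\item[(a)] The class $f_A$ satisfies $\|f_A(x)\|=o(x)$ and $\Delta f_A(x)\to0$. As $k\to\infty$, both $N_{f_A}(k)$ and $N_{f_A}^\circ(k)$ are $O(1)$.
\item[(b)] The class $f_B$ is bounded. As $k\to\infty$, $N_{f_B}(k)=O(1)$, whereas $N_{f_B}^\circ(k)\ge c\,k^2/\log^3k$ for some $c>0$.
\end{enumerate}
\end{thm}

Part (a) shows that the growth condition in Theorem \ref{thm:lower} cannot be relaxed to $o(x)$ while keeping an unbounded sample size. Part (b) shows that \eqref{eq:vanish} cannot be dropped. The use of growing test functions follows the advice of \citet{BSGM}. The class $f_B$ works differently: its diagonal compares the sample mean of $\psi(X)$ with the fitted mean.

\begin{rmk}
These gains do not come from excess size near $\nu=1$. The proof shows that the rules $\K_{f_A}>\sqrt{n(\hn-1)}$ and $\K_{f_B}>2-2.2(\hn-1)^{1/4}$ also have power tending to one as $n,k\to\infty$. Their rejection probabilities under $P_\nu$ tend to zero as $n\to\infty$ and $\nu\to1$, at any relative rate.
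\end{rmk}

\section{Conclusion and Open Problems}\label{sec:concl}

The test $\K$ is consistent against each law $Q_k$, but it needs about $w_\alpha k^2/\log^3k$ observations to reject it when $k$ is large. No finite weight on $(0,1)$ improves this order for all large $k$. Adding one complex test function of almost linear growth makes the sample size bounded. In practice, acceptance by $\K$ carries little information when the data are large and the fitted exponent is near one.

Our results are asymptotic in $k$, and we have not studied finite-sample behaviour. Theorem \ref{thm:lower}(b) does not cover the V-statistic of the characteristic-function class, whose increments do not vanish. It would be useful to characterize the bounded classes whose V-statistic has a bounded sample size. Classes with unbounded increments, classes that depend on $n$ or $\hn$, and estimators other than the MLE also remain open.

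\begin{thebibliography}{99}
\bibitem[Barp et al.(2024)]{BSGM} Barp, A., Simon-Gabriel, C.-J., Girolami, M. and Mackey, L. (2024). Targeted separation and convergence with kernel discrepancies. \emph{Journal of Machine Learning Research}, 25. arXiv:2209.12835.
\bibitem[Bhati et al.(2026)]{BEK} Bhati, D., Ebner, B. and Khandelwal, S. (2026). A Stein characterization-type omnibus tests for the discrete Pareto distribution. arXiv:2605.05744.
\bibitem[Br\"uck et al.(2025)]{BRB} Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.
\bibitem[Clauset et al.(2009)]{CSN} Clauset, A., Shalizi, C. R. and Newman, M. E. J. (2009). Power-law distributions in empirical data. \emph{SIAM Review}, 51, 661--703.
\bibitem[Ebner and Hlubinka(2025)]{EH} Ebner, B. and Hlubinka, D. (2025). A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.
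\bibitem[Gorham and Mackey(2017)]{GM} Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. \emph{International Conference on Machine Learning}.
\bibitem[Hagrass et al.(2024)]{HSB} Hagrass, O., Sriperumbudur, B. and Balasubramanian, K. (2024). Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.
\bibitem[Huggins and Mackey(2018)]{HM} Huggins, J. H. and Mackey, L. (2018). Random feature Stein discrepancies. arXiv:1806.07788.
\bibitem[Key et al.(2025)]{KGBF} Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. \emph{Journal of Machine Learning Research}, 26.
\bibitem[Liu et al.(2023)]{LDG} Liu, X., Duncan, A. B. and Gandy, A. (2023). Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. \emph{International Conference on Machine Learning}. arXiv:2304.14762.
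\bibitem[Meintanis(2009)]{M09} Meintanis, S. G. (2009). A unified approach of testing for discrete and continuous Pareto laws. \emph{Statistical Papers}, 50, 569--580.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We write $\eps=\nu-1$ and $\he=\hn-1$. Constants $c,C>0$ may depend on $f$, $\theta$, $\alpha$ and $\nu_0$. Since $\zeta$ has a simple pole at $1$, as $\eps\to0$ we have
\begin{equation}\label{eq:pole}
p_\nu(x)\sim\frac{\eps}{x}\ \ (x\text{ fixed}),\qquad m(\nu)\sim\frac1\eps,\qquad -m'(\nu)=\Var_\nu\log X\sim\frac1{\eps^{2}} .
\end{equation}
Under $P_\nu$, the variable $\eps\log X$ converges in distribution to a standard exponential variable, because $\E_\nu e^{-t\eps\log X}=\zeta(\nu+t\eps)/\zeta(\nu)\to1/(1+t)$. Also $p_\nu(x)\le\eps/x$, so $\E_\nu X^{\theta-1}=O(\eps)$ for $\theta<1$.

All limits are taken along arbitrary sequences of $(n,k,\nu)$, which gives the stated uniformity. We bound $c_n(\nu)$ along all deterministic sequences $\nu$ with a given limiting property. Such a bound holds at $\hn$, with probability tending to one, if $\hn$ has that property in probability.

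Call a class \emph{$\theta$-regular}, $0\le\theta<1$, if $\|f(x)\|=O(x^\theta)$ and $x^{1-\theta}g_1(x)\to u$ for some $u\ne0$ in $H$. Then \eqref{eq:lip} gives $\|g_\nu(x)\|\le Cx^{\theta-1}$ for $\nu\in[1,2]$. Define $W_f$ by \eqref{eq:W} for this class, and let $w_\alpha(f)$ be its $(1-\alpha)$-quantile. The class $f_0$ is $0$-regular with $\|u\|=1$. For $0<\theta<1$, the last component of $g_1(x)$ for $f_\theta$ is
\[
x(x+1)^{\theta-1}-x^\theta+\frac1{x+1}\sim(\theta-1)x^{\theta-1},
\]
so $f_\theta$ is $\theta$-regular.

\begin{lem}\label{lem:null}
Let the sample come from $P_\nu$, with $n\to\infty$ and $\eps\to0$. Put $S=n^{-1/2}\sum_jg_\nu(X_j)$.
\begin{enumerate}
\item[(i)] We have $\hn-\nu=\OP(\eps/\sqrt n)$ and $\K_f^{1/2}=\|S\|+\OP(\eps)$. The last error is $\OP(\eps^2)$ if $\|f(x)\|=O(x^\theta)$ with $\theta<1$.
\item[(ii)] If $f$ is $\theta$-regular and $n\eps\to\infty$, then $c_n(\nu)/\eps\to w_\alpha(f)$.
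\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:pole}, $m(\hn)=m(\nu)(1+\OP(n^{-1/2}))$. Hence $\he/\eps\to1$ in probability, and the mean value theorem gives the rate of $\hn$. By \eqref{eq:lip},
\[
\big|\K_f^{1/2}-\|S\|\big|\le\sqrt n\,|\hn-\nu|\cdot\frac1n\sum_j\frac{\|f(X_j+1)\|}{X_j}.
\]
The last average is bounded, and it is $\OP(\eps)$ under the growth condition. This proves (i).

For (ii), use the Stein identity to write
\[
\frac{S}{\sqrt\eps}=\sum_{x\ge1}\frac{M_x-np_\nu(x)}{\sqrt{n\eps}}\,g_\nu(x).
\]
The terms with $x>J$ form a centred vector with second moment at most $C\sum_{x>J}x^{2\theta-3}$, which is small for large $J$. By the central limit theorem and \eqref{eq:pole}, the first $J$ coefficients converge jointly to $(x^{-1/2}Z_x)_{x\le J}$. With (i), we get $\K_f/\eps\to W_f$ in distribution. As $W_f$ is the squared norm of a nonzero centred Gaussian vector, its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence the quantiles converge.
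\end{proof}

\begin{lem}\label{lem:regular}
Let $f$ be $\theta$-regular and let the sample come from a pmf $q_k$. Put $L=\E\log X$ and $h=\E X^{\theta-1}$. Suppose that $L\to\infty$, $\E|\log X/L-1|\to0$, $Lh\to0$, and $q_k(x)=o(h)$ for each fixed $x$. Then for any $n=n_k$, both $L\he\to1$ and $L\D_f\to0$ in probability, and
\[
\sqrt{L\K_f}=\sqrt{nL}\,h\,\big(\|u\|+\oP(1)\big)+\oP(1).
\]
If also $n/L\to\infty$, then $Lc_n(\hn)\to w_\alpha(f)$ in probability.
\end{lem}

\begin{proof}
We have $m(\hn)/L\to1$ in mean, so $L\he\to1$ by \eqref{eq:pole}. Any finite set of $x$ contributes $o(h)$ to $\E g_1(X)$ and to $h$. Hence $\E g_1(X)=h(u+o(1))$. Next,
\[
\E\sup_{1\le\nu\le2}\|g_\nu(X)\|^2\le C\,\E X^{2\theta-2}\le Ch=o(1/L).
\]
This gives $L\D_f\to0$, and it shows that the centred sum $n^{-1/2}\sum_j(g_1(X_j)-\E g_1(X))$ is $\oP(L^{-1/2})$. By \eqref{eq:lip}, replacing $g_1$ with $g_{\hn}$ changes the sample mean by $\OP(\he\,h)=\oP(h)$. These three estimates give the expansion. The last claim follows from Lemma \ref{lem:null}(ii).
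\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Drop the index $k$. For $\gamma>0$, Markov's inequality gives
\[
\PP\big(\log X\le(1-\gamma)L\big)\le he^{(1-\gamma)L}\to0 .
\]
Since $\log X/L$ is nonnegative with mean one, it follows that $\E|\log X/L-1|\to0$. Also $Lh\to0$, so Lemma \ref{lem:regular} applies with $\theta=0$. By passing to subsequences, it suffices to treat the cases $n/L\to\infty$ and $n=O(L)$.

Suppose $n/L\to\infty$. By Lemma \ref{lem:regular}, the power tends to zero if $nLh^2\le(1-\delta)w_\alpha$, and to one if $nLh^2\ge(1+\delta)w_\alpha$. Since $n^*/L\to\infty$, this proves the second assertion of the theorem.

Suppose $n=O(L)$. If $\hn\le2$, then $\K^{1/2}\le Cn^{-1/2}\sum_j1/X_j=\OP(\sqrt n\,h)$. Thus $\K\le e^{-1.9L}$ with probability tending to one. It remains to show that $c_n(\nu)\ge e^{-1.9L}$ eventually, whenever $\eps L\to1$. As $\alpha\le1/2$, it is enough to prove that, for a sample from $P_\nu$,
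\begin{equation}\label{eq:goal}
\liminf\PP_\nu\big(\K>e^{-1.9L}\big)>1/2 .
\end{equation}
We may assume that $n\eps\to\lambda\in[0,\infty)$.

Let $\lambda=0$. For $x\ge2$ and any $\nu'\ge1$,
\[
\int_0^1g_{\nu'}(x,s)\,ds=\frac1x-1+\Big(\frac x{x+1}\Big)^{\nu'+1}\le-\frac{x^2-x-1}{x(x+1)^2}\le-\frac1{9x}.
\]
With probability tending to one, no observation equals $1$. On that event the Cauchy--Schwarz inequality gives $\K\ge1/(81nX_1^2)$. Since $\PP_\nu(X_1\le e^{0.9L})\to1-e^{-0.9}>1/2$, we obtain \eqref{eq:goal}.

Let $\lambda>0$. The counts $(M_x)_{x\le J}$ converge in distribution to independent Poisson variables $\Pi_x$ with means $\lambda/x$. Moreover $\E_\nu\sum_{x>J}M_x\|g_1(x)\|\le C/J$, and by \eqref{eq:lip} the sums $\sum_jg_{\hn}(X_j)$ and $\sum_jg_1(X_j)$ differ by $\OP(\eps)$. Therefore
\[
n\K\stackrel{d}{\to}\|V\|^2,\qquad V=\sum_{x\ge1}\Pi_x\,g_1(x).
\]
Almost surely $\sum_x\Pi_x/x<\infty$, and then $V$ is a power series on $(0,1)$. For $x\ge1$ its coefficient of $s^x$ is $\Pi_{x+1}-x\Pi_x/(x+1)$. If $V=0$, then $\Pi_x=\Pi_1/x$ for all $x$, and since the $\Pi_x$ are integers they all vanish. This has probability zero, because $\sum_x\lambda/x=\infty$. So the probability in \eqref{eq:goal} tends to one.
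\end{proof}

The next two lemmas prepare the proof of Theorem \ref{thm:lower}. Let $U_k$ be the uniform law on $\{1,\dots,k\}$, and put $\ell_k=\E_{U_k}\log X=\log k+O(1)$.

\begin{lem}\label{lem:bench}
Let $X\sim Q_k$ have pmf $q$. Let $0\le\theta<1$ and $h=\E X^{\theta-1}$.
\begin{enumerate}
\item[(i)] We have $q(x)\le C/\max(x,k)$, and $Q_k$ is within $O(k^{-c})$ of $U_k$ in total variation.
\item[(ii)] We have $\E\log X-\ell_k\to0$ and $\Var\log X=O(1)$.
\item[(iii)] We have $h\sim k^{-1}\log k$ if $\theta=0$, and $h\sim k^{\theta-1}/\theta$ otherwise. Thus $1/(h^2\log k)$ has the order of $R_\theta(k)$.
\item[(iv)] If $\|f(x)\|=O(x^\theta)$, then $\|\E g_1(X)\|=O(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F$ and $p$ be the distribution function and the pmf of $Y$. For the sum,
\[
(k+1)q(x)=F(x)-F(x-k-1).
\]
For the maximum, $(k+1)q(x)=F(x)+xp(x)$ if $x\le k$, and $q(x)=p(x)$ if $x>k$. In both cases $q\le C/k$, the function $q$ decreases on $x>k$, and
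\begin{equation}\label{eq:q}
(k+1)q(x)=1+O(x^{1-\nu_0})\quad(x\le k),\qquad\sum_{x\le k}|q(x+1)-q(x)|\le \frac Ck .
\end{equation}
Monotonicity gives $(x-k)q(x)\le1$ for $x>k$, and (i) follows.

Since $\log X\le\log Y+\log(k+1)$, we have $\E\log^jX=O(\log^jk)$ for each $j$. By (i) and the Cauchy--Schwarz inequality, the first two moments of $\log X$ under $Q_k$ and under $U_k$ differ by $O(k^{-c/2}\log^2k)$. The variance under $U_k$ is bounded, so (ii) holds.

Part (iii) follows from \eqref{eq:q}, because the values $x>k$ contribute at most $k^{\theta-1}\PP(X>k)=o(k^{\theta-1})$.

For (iv), let $J\to\infty$ in \eqref{eq:parts}. The boundary term vanishes by (i), so
\[
\|\E g_1(X)\|\le C\sum_xx^\theta|q(x+1)-q(x)|+Ch .
\]
By \eqref{eq:q}, the range $x\le k$ contributes $O(k^{\theta-1})$ to the sum. By monotonicity and (i), the range $2^jk<x\le2^{j+1}k$ contributes $O((2^jk)^{\theta-1})$. Summing over $j\ge0$ gives (iv).
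\end{proof}

\begin{lem}\label{lem:gauss}
Let $\xi_1,\dots,\xi_n$ be iid centred vectors in $H$, with $\|\xi_j\|\le B$ and covariance operator $\Sigma$. Put $S=n^{-1/2}\sum_j\xi_j$ and $\tau=\sqrt2\,\|\Sigma\|_{\mathrm{HS}}$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. For $0<\eta\le1$, each of the events
\[
\Big\{\|S\|^2>\tr\Sigma+\frac\tau{100}-\eta\Big\},\qquad
\Big\{\|S\|^2\le\tr\Sigma-\frac\tau{100}+\eta\Big\}
\]
has probability at least $1/16-C_B\,\eta^{-3}n^{-1/2}$, where $C_B$ depends only on $B$.
\end{lem}

\begin{proof}
The case $\tau=0$ is trivial. Otherwise let $G$ be centred Gaussian with covariance $\Sigma$. Then $T=(\|G\|^2-\tr\Sigma)/\tau$ has the form $\sum_i\lambda_i(Z_i^2-1)$ with $\sum_i\lambda_i^2=1/2$. So $T$ has mean zero and variance one, and its characteristic function satisfies
\[
|\varphi(t)|=\prod_i(1+4\lambda_i^2t^2)^{-1/4}\le(1+2t^2)^{-1/4}.
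\]
Hence
\[
\E|T|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(t)}{t^2}\,dt
\ge\frac2\pi\int_0^\infty\frac{1-(1+2t^2)^{-1/4}}{t^2}\,dt
=\frac{2\sqrt2\,\Gamma(3/4)}{\sqrt\pi\,\Gamma(1/4)}>0.52 .
\]
For either sign, $0.26<\E(\pm T)_+\le0.01+\PP(\pm T>0.01)^{1/2}$. Thus $\PP(\pm T>0.01)>1/16$.

We transfer this to $S$ by Lindeberg's replacement method. Fix a smooth monotone function $\chi$ that passes from $0$ to $1$ on $[0,1]$. For any real $t$, the function $\Phi(y)=\chi(\pm(\|y\|^2-t)/\eta)$ on $H$ has a third derivative of norm at most $C\eta^{-3}(1+\|y\|^3)$. Replace the $\xi_j$ one at a time by independent copies of $G$, and expand $\Phi$ to second order. The first- and second-order terms have equal expectations. The normalized hybrid sums have fourth moments bounded in terms of $B$, so each replacement costs at most $C_B\eta^{-3}n^{-3/2}$. Therefore $|\E\Phi(S)-\E\Phi(G)|\le C_B\eta^{-3}n^{-1/2}$. Taking $t=\tr\Sigma\pm(\tau/100-\eta)$, with the same sign as in $\Phi$, gives the two bounds.
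\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $L=\log k$, and let $h$ be as in Lemma \ref{lem:bench}. For $k\ge2$ define $\nu_k$ by $m(\nu_k)=\ell_k$. Put
\[
\phi(x)=\|g_1(x)\|^2,\qquad v(k)=\E_{U_k}\phi(X),\qquad\sigma(\nu)=\E_\nu\phi(X).
\]
The function $\phi$ is bounded. Let $x_0$ be the least $x$ with $f(x+1)\neq0$. Then $\phi(x_0)>0$, and we set $c_0=\phi(x_0)/(100x_0)$. In Steps 1 and 2, $n=n_k$ is any sequence with
\begin{equation}\label{eq:range}
k^{1-\theta}\le n=o(R_\theta(k)).
\end{equation}
Then $nh^2=o(1/L)$, and the error term in Lemma \ref{lem:gauss} tends to zero for $\eta=L^{-2}$.

\emph{Step 1: the critical values.}
Let $\nu$ be a sequence with $m(\nu)-\ell_k\to0$, so that $\eps\sim1/L$. We have $\sigma'(\nu)=-\operatorname{Cov}_\nu(\phi(X),\log X)$. By \eqref{eq:pole}, $|\sigma'/m'|=O(1/L)$ between $\nu$ and $\nu_k$. Hence $\sigma(\nu)=\sigma(\nu_k)+o(1/L)$.

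Take a sample from $P_\nu$, and apply Lemma \ref{lem:gauss} to $\xi_j=g_\nu(X_j)$. By \eqref{eq:lip},
\begin{equation}\label{eq:diag}
\big|\,\|g_{\nu'}(x)\|^2-\phi(x)\big|\le C(\nu'-1)x^{\theta-1},\qquad1\le\nu'\le2 .
\end{equation}
Together with Lemma \ref{lem:null}(i), this gives
\[
\tr\Sigma=\sigma(\nu_k)+o(1/L),\qquad\D_f=\sigma(\nu_k)+\oP(1/L),\qquad\K_f=\|S\|^2+\oP(1/L).
\]
Moreover $\|\Sigma\|_{\mathrm{HS}}\ge p_\nu(x_0)\|g_\nu(x_0)\|^2$, so $\tau/100\ge(\sqrt2-o(1))c_0/L$. Thus, with probability at least $1/16-o(1)$, both $\K_f>\sigma(\nu_k)+c_0/L$ and $\K_f^\circ>c_0/L$. Since $\alpha<1/16$, we have eventually
\begin{equation}\label{eq:crit}
c_n(\nu)\ge\sigma(\nu_k)+\frac{c_0}L,\qquad c_n^\circ(\nu)\ge\frac{c_0}L .
\end{equation}
Under $Q_k$, Lemma \ref{lem:bench}(ii) gives $m(\hn)-\ell_k\to0$ in probability. So \eqref{eq:crit} holds at $\hn$ with probability tending to one.

\emph{Step 2: the statistics under $Q_k$.}
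Put $\mu=\E g_1(X)$. Now let $S$, $\Sigma$ and $\tau$ refer to $\xi_j=g_1(X_j)-\mu$, and write
\begin{equation}\label{eq:decomp}
\frac1{\sqrt n}\sum_jg_{\hn}(X_j)=S+\sqrt n\,\mu+\rho .
\end{equation}
By \eqref{eq:lip}, $\|\rho\|=\OP(\sqrt n\,h/L)=\oP(L^{-3/2})$. By Lemma \ref{lem:bench}(iv), $n\|\mu\|^2=o(1/L)$. The variable $\langle S,\sqrt n\,\mu\rangle$ is centred, with variance at most $\tau n\|\mu\|^2=o(\tau/L)$. It is therefore $\oP(\tau+1/L)$. Since $\|S\|=\OP(1)$, we get
\[
\K_f=\|S\|^2+\oP(\tau+1/L).
\]
Lemma \ref{lem:bench}(i) and \eqref{eq:diag} give $\tr\Sigma=v(k)+o(1/L)$ and $\D_f=v(k)+\oP(1/L)$. On the second event of Lemma \ref{lem:gauss}, the term $-\tau/100$ absorbs the error $\oP(\tau)$. Hence, with probability at least $1/16-o(1)$,
\begin{equation}\label{eq:stat}
\K_f\le v(k)+\frac{c_0}{2L},\qquad\K_f^\circ\le\frac{c_0}{2L}.
\end{equation}

By \eqref{eq:crit} and \eqref{eq:stat}, the test $\K_f^\circ$ has power at most $15/16+o(1)$, which is eventually below $0.95$. If $N_f^\circ(k)=o(R_\theta(k))$ along a subsequence, then $n=\max(N_f^\circ(k),\lceil k^{1-\theta}\rceil)$ satisfies \eqref{eq:range}, and we have a contradiction. This proves (a). The same argument proves (b), once we know that
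\begin{equation}\label{eq:io}
v(k)\le\sigma(\nu_k)\quad\text{for infinitely many }k .
\end{equation}

\emph{Step 3: a minimum principle.}
We have $g_1(x)=\Delta f(x)-f(x+1)/(x+1)$, and the last term tends to zero. So \eqref{eq:vanish} implies $\liminf v(k)=0$. Since $p_\nu$ is decreasing, it has Khinchine's representation as a mixture of uniform laws:
\[
P_\nu=\sum_{j\ge1}\omega_\nu(j)U_j,\qquad\omega_\nu(j)=j\big(p_\nu(j)-p_\nu(j+1)\big)>0 .
\]
In particular,
\begin{equation}\label{eq:harm}
\sigma(\nu_k)=\sum_j\omega_{\nu_k}(j)v(j),\qquad\ell_k=\sum_j\omega_{\nu_k}(j)\ell_j .
\end{equation}
Suppose \eqref{eq:io} fails. Choose $k_0\ge x_0$ such that $v(k)>\sigma(\nu_k)$ and $\nu_k\le2$ for all $k>k_0$. Put
\[
\kappa=\inf_{1<\nu\le2}\frac{\sum_{j\le k_0}\omega_\nu(j)v(j)}{\sum_{j\le k_0}\omega_\nu(j)} .
\]
After cancelling $\zeta(\nu)$, this ratio is continuous on $[1,2]$. It is positive there because $v(k_0)>0$. Hence $\kappa>0$.

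Fix $t>0$. Since $\ell_k\to\infty$, the function $v(k)+t\ell_k$ attains its minimum $a_t$ over $k>k_0$ at some point $k$. At this point put $\pi_0=\sum_{j\le k_0}\omega_{\nu_k}(j)>0$. By \eqref{eq:harm},
\[
a_t=v(k)+t\ell_k>\sum_j\omega_{\nu_k}(j)\big(v(j)+t\ell_j\big)\ge\pi_0\kappa+(1-\pi_0)a_t .
\]
So $a_t>\kappa$. Letting $t\to0$ gives $v(k)\ge\kappa$ for every $k>k_0$, which contradicts $\liminf v(k)=0$. This proves \eqref{eq:io}, and hence (b).

\emph{Step 4: attainment.}
The class $f_\theta$ is $\theta$-regular and its increments tend to zero. By Lemma \ref{lem:bench}, $Q_k$ satisfies the assumptions of Lemma \ref{lem:regular}. If $C$ is large and $n\ge CR_\theta(k)$, that lemma gives $\K_{f_\theta}-\D_{f_\theta}>c_n(\hn)$ with probability tending to one. Since $\K_{f_\theta}\ge\K^\circ_{f_\theta}$ and $c_n\ge c_n^\circ$, both tests then reject. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constr}]
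To show that a sample size is $O(1)$, it suffices to show that the power tends to one along every sequence with $n\to\infty$ and $k\to\infty$. Put $L=\log k$. Under $Q_k$ we have $L\he\to1$ in probability. We need two facts about $\psi$.

Under $P_\nu$, comparison with an integral gives
\[
\E_\nu\psi(X)^2\le\eps\Big(1+\int_0^\infty e^{-\eps y}y^{-1/2}\,dy\Big)=O(\eps^{1/2}).
\]
So $\eps^{-1/4}\psi(X)$ is bounded in $L^2$. It converges in distribution to $E^{-1/4}$, where $E$ is standard exponential. Its mean therefore tends to $\Gamma(3/4)$, and
\begin{equation}\label{eq:psi0}
\frac1n\sum_j\psi(X_j)=\eps^{1/4}\big(\Gamma(3/4)+\oP(1)\big)\qquad(n\to\infty,\ \eps\to0).
\end{equation}
Under $Q_k$, Lemma \ref{lem:bench} gives $\log X/L\to1$ in probability and $\PP(X<\sqrt k)=O(k^{-1/2})$. Hence
\begin{equation}\label{eq:psi1}
L^{1/4}\psi(X)\to1\quad\text{in mean square}.
\end{equation}

(a) The function $z(x)=x^{1+\mathrm i}\psi(x)$ satisfies $z'(x)=(1+\mathrm i)x^{\mathrm i}\psi(x)+O(\psi(x)^5)$ and $z''(x)=O(1/x)$. So $\Delta f_A(x)\to0$, and the complex component of $g_1(x)$ is
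\[
z(x+1)-z(x)-\frac{z(x+1)-1}{x+1}=\mathrm i\,x^{\mathrm i}\psi(x)+O(\psi(x)^5).
\]
By \eqref{eq:lip}, $\|g_\nu(x)\|\le C\psi(x)$ for $\nu\in[1,2]$. Under $P_\nu$, Lemma \ref{lem:null}(i) now gives $\K_{f_A}=\OP(\eps^{1/2})$. Thus $c_n^\circ(\nu)\le c_n(\nu)=O(\eps^{1/2})$.

Under $Q_k$, Lemma \ref{lem:bench}(i) gives $|\E X^{\mathrm i}|\to|\int_0^1t^{\mathrm i}\,dt|=2^{-1/2}$. By \eqref{eq:psi1} and Chebyshev's inequality, the complex component of $n^{-1}\sum_jg_1(X_j)$ has modulus $L^{-1/4}(2^{-1/2}+\oP(1))$. Replacing $g_1$ with $g_{\hn}$ changes it by $\OP(1/L)$. Also $\D_{f_A}=\OP(L^{-1/2})$. Therefore
\[
\K_{f_A}\ge\K^\circ_{f_A}\ge nL^{-1/2}\big(\tfrac12+\oP(1)\big),
\]
while $c_n(\hn)=\OP(L^{-1/2})$. As $n\to\infty$, both tests reject with probability tending to one.

(b) The bound on $N^\circ_{f_B}$ is Theorem \ref{thm:lower}(a) with $\theta=0$. For $f_B$ we have, uniformly in $\nu\in[1,2]$,
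\[
\|g_\nu(x)\|^2=2-2\psi(x)+O(1/x),\qquad\langle g_\nu(x),g_\nu(y)\rangle=0\quad\text{if }|x-y|>1 .
\]
Under any pmf $q$, the covariance operator of $g_\nu(X)$ is dominated by its second-moment operator, so $\tau^2\le C\sum_xq(x)^2$. In the notation of Lemma \ref{lem:gauss}, the off-diagonal part of $\|S\|^2$ is centred and has variance at most $\tau^2$. Hence
\begin{equation}\label{eq:offdiag}
\|S\|^2=\frac1n\sum_j\|\xi_j\|^2+\OP(\tau).
\end{equation}

Under $P_\nu$ we have $\tau=O(\eps)$. Lemma \ref{lem:null}(i), \eqref{eq:psi0} and \eqref{eq:offdiag} give $\K_{f_B}=2-2\eps^{1/4}(\Gamma(3/4)+\oP(1))$. Therefore
\begin{equation}\label{eq:critB}
c_n(\nu)=2-2\eps^{1/4}\big(\Gamma(3/4)+o(1)\big).
\end{equation}

Under $Q_k$ use the decomposition \eqref{eq:decomp}. Lemma \ref{lem:bench} gives $\tau=O(k^{-1/2})$ and $\|\mu\|=O(k^{-1}\log k)$. By \eqref{eq:psi1} and \eqref{eq:offdiag},
\[
\|S\|^2=2-2L^{-1/4}\big(1+\oP(1)\big).
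\]
We must control the other two terms for all $n$, however large. Put $t=\sqrt n\,\|\mu\|$. The coordinate of $\mu$ along $e_2$ is $\sqrt{1-\psi(2)}\,(q(1)/2-q(2))$. For $k\ge2$, the quantity $(k+1)(q(1)/2-q(2))$ equals $-p_{\nu_0}(1)/2-p_{\nu_0}(2)$ for the sum and $-3p_{\nu_0}(2)$ for the maximum. Hence $t\ge c\sqrt n/k$. By orthogonality,
\[
\|\rho\|^2\le\frac{\he^{\,2}}n\sum_x\frac{M_x^2}{x^2},\qquad\text{and}\qquad
\frac1n\sum_x\frac{\E M_x^2}{x^2}\le C\Big(\frac n{k^2}+\frac1k\Big).
\]
So $\|\rho\|=\OP((1+t)/L)$. Finally, $\langle S,\sqrt n\,\mu\rangle=\OP(t\sqrt\tau)=\OP(tk^{-1/4})$. Combining these estimates,
\[
\K_{f_B}=\|S\|^2+t^2+\OP\big((1+t^2)/L\big).
\]
With probability tending to one the last term is at most $(1+t^2)L^{-1/2}$ in absolute value, and then $\K_{f_B}\ge\|S\|^2-L^{-1/2}$. Thus
\[
\K_{f_B}\ge2-2L^{-1/4}\big(1+\oP(1)\big).
\]
Since $\Gamma(3/4)>1.2$ and $L\he\to1$, comparison with \eqref{eq:critB} shows that the test rejects with probability tending to one.
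\end{proof}

\end{document}
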